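# Learning Self-Selected Regressions in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression under self-selection. Each sample shows a Gaussian covariate in $\mathbb R^d$ and the largest of $k$ noisy linear outcomes. The identity of the winner is hidden. Under the usual separation assumption, polynomially many samples are known to suffice, but existing algorithms take time exponential in $k$. We recover every regressor to accuracy $\varepsilon$ in time $\mathrm{poly}(d,k,1/\varepsilon)$. The learner holds the regressors it has verified and lets their greedy prediction choose the next tests. These tests expose a missing regressor without an estimate of the noise law. The guarantee covers the standard Gaussian model, unknown independent sub-Gaussian noise, correlated sub-Gaussian noise vectors with equal marginals, arbitrary centered bounded noise, and max-linear regression.

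## 1 Introduction

A worker compares $k$ occupations and takes the one that pays most. Each wage is a linear function of the worker's attributes plus noise. A survey records the attributes and the accepted wage, but omits the occupation. Every record is therefore a measurement of one unknown regressor, chosen greedily by someone else.

Cherapanamjeri, Daskalakis, Ilyas and Zampetakis (2023) showed that such records identify the regressors. Later work reduced the sample size to a polynomial and found a fast local refinement. Finding a starting point still required an exponential search. This left open whether the problem can be solved in polynomial time. We show that it can.

Our approach has a parallel in a study of oscillator bandits by Jayraj, Goyal and Goyal (2026). They keep one fitted model fixed and show that its own greedy choices reveal its errors. A similar principle appears here twice. A single candidate selects the covariates on which it expects to win, and one scalar discrepancy there bounds its distance from a true regressor. A set of verified candidates then predicts the winning outcome. Only a few of them can beat that prediction by a wide margin at once. Their effect on such records consequently lies near a small known linear space, whatever the admissible noise law. The remaining effect comes from regressors that have not been found.

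The resulting learner alternates between proposing, checking and holding. Each stage adds a regressor. The proposals use moments of order $\log k$, which are never stored in full.

## 2 Related work

**Self-selected outcomes.** The occupational model is due to Roy (1951). Basu and Ghosh (1978) study identification of correlated normal outcomes from an extreme coordinate. For hidden winners and independent standard Gaussian noise, Cherapanamjeri et al. (2023) reach accuracy $1/\mathrm{poly}(k)$ in time $\mathrm{poly}(d)\exp(\mathrm{poly}(k))$. Their identification proof also removes regressors one at a time. Gaitonde and Mossel (2024) use $\widetilde O(d)\,\mathrm{poly}(k,1/\varepsilon)$ samples and time $\mathrm{poly}(d,k,1/\varepsilon)+(\log k/\varepsilon)^{O(k)}$, under weaker noise assumptions. Kalavasis, Mehrotra and Zhou (2025) obtain time $\mathrm{poly}(d,k,1/\varepsilon)+k^{O(k)}$ in the Gaussian model, the best previous bound we know. These results treat the norm and separation bounds as constants, as we do. When the noise lies outside the maximum, the initialization of Ghosh et al. (2022) is also exponential in $k$.

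**Information from a held model.** Jayraj et al. (2026) prove that agreement on the coordinates selected by a held oscillator controls its whole state. Theorem 1 is an analogue for self-selection, and our loop resembles their pattern of fitting, checking and holding. None of their estimates is needed in our proofs. Examining covariates that lie far along a candidate direction is also central to Gaitonde and Mossel, who search an exponentially large net of directions.

**High moments without large tensors.** Liu and Li (2022) introduced iterated projections for working with moments of logarithmic order. Diakonikolas and Kane (2024) extended the method using efficiently computable estimators of Hermite tensors. We borrow both devices. Those methods start from an estimator of the desired moments. Here we know only that some unknown combination of our tests approximates them. Our random contraction is related to the reweighting argument of Barak, Kelner and Steurer (2015).

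## 3 Only the best outcome is recorded

Let $k\ge2$. The unknown regressors are $w_1,\dots,w_k\in\mathbb R^d$. The learner receives independent copies of $(x,z)$, where

$$
Y_j=\langle w_j,x\rangle+\eta_j,\qquad z=\max_{j\le k}Y_j+\zeta .
$$

The covariate $x\sim N(0,I_d)$, the centered noise vector $\eta\in\mathbb R^k$, and the *common shock* $\zeta\sim N(0,\sigma^2)$ are independent. The law of $\eta$ and the value $\sigma\in[0,1]$ are unknown. The learner is given $k$ and a separation constant $\Delta\in(0,1]$ with

$$
\|w_j\|\le1,\qquad \langle w_j,w_j-w_l\rangle\ge\Delta\quad(j\ne l).\tag{1}
$$

Write $u_j=w_j/\|w_j\|$. Condition (1) gives $\|w_j\|\ge\Delta/2$, $\|w_j-w_l\|\ge\Delta$, and $\langle u_j,w_j-w_l\rangle\ge\Delta$.

We assume, for all $v\in\mathbb R^k$, $j\ne l$, and $0\le a\le t$,

$$
\mathbb E e^{\langle v,\eta\rangle}\le e^{\|v\|_1+\|v\|^2/2},\tag{2}
$$

$$
\mathbb E e^{t\eta_j+a(\eta_l-\eta_j)}\le e^{2a+a^2}\,\mathbb E e^{t\eta_j}.\tag{3}
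$$

The first condition makes it unlikely that many noise coordinates are large together. The second prevents a large coordinate from typically making another one still larger. Appendix A verifies both for each of these centered laws:

- independent 1-sub-Gaussian coordinates, with possibly different distributions;
- a 1-sub-Gaussian vector with identically distributed, possibly dependent coordinates;
- $N(0,\Sigma)$ with $\Sigma\preceq I$ and $\Sigma_{jl}\le\Sigma_{jj}$;
- any law on $[-1,1]^k$.

The standard model has $\eta\sim N(0,I_k)$, $\sigma=0$, $\|w_j\|\le B$, and $|\langle w_j,w_l\rangle|$ below $\|w_j\|^2$ by a constant. Dividing $z$ by $\max\{B,1\}$ puts it in our class. Max-linear regression with Gaussian noise is the case $\eta=0$.

Constants in $O(\cdot)$ depend only on $\Delta$. Matrix and tensor norms are Frobenius norms. Running time counts real arithmetic, elementary functions and Gaussian draws, with cubic cost for a symmetric eigendecomposition.

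**A candidate that confirms itself.** Let $\mathbb E_b$ denote expectation when $x\sim N(b,I_d)$, and let $J$ be the winning index. Define

$$
\mu(b)=\mathbb E_bz,\qquad \Gamma(b)=\mathbb E_bw_J .
$$

Both can be estimated by reweighting ordinary samples. A natural rule repeatedly turns $b$ toward $\Gamma(b)$, but this rule can preserve a false regressor. Take $w_1=e_1$, $w_2=e_2$, no noise, and $b$ on the positive diagonal. Then $\Gamma(b)=(e_1+e_2)/2$, so the direction never changes. Holding this candidate and comparing its prediction with the outcome exposes it, because $\mu(b)-\langle b,\Gamma(b)\rangle=1/\sqrt\pi$.

## 4 What a candidate's own test certifies

The discrepancy in this example controls parameter error in general.

**Theorem 1 (Parameter control from one selected outcome).**

(a) For every $b\in\mathbb R^d$ and every $v\in\mathrm{conv}\{w_1,\dots,w_k\}$,
$$
\min_j\|v-w_j\|\le\sqrt{2\pi}\,\{\mu(b)-\langle b,v\rangle\}.
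$$

(b) Let $u$ be a unit vector with $\|u-u_j\|\le\Delta/4$. Let $b=Ru$ with $R\ge24/\Delta$, and put $p_R=ke^{-R^2\Delta^2/192}$. Then
$$
\|\Gamma(b)-w_j\|\le2p_R,\qquad \mu(b)-\langle b,\Gamma(b)\rangle\le(1+2R)p_R .
$$

A mixture of distinct regressors underpredicts their maximum. A true regressor almost always wins far along its own direction, so its prediction there is accurate. Appendix A gives the proof.

**Check a direction.** For an accuracy $\varepsilon_0$, take the least integer $R\ge24/\Delta$ with $(1+2R)p_R\le\varepsilon_0/12$. Given a unit vector $u$, put $b=Ru$. Estimate $\mu(b)$ by $\widehat\mu$ to within $\varepsilon_0/24$, and $\Gamma(b)$ by $\widehat v$ to within $\varepsilon_0/(24R)$. Accept $\widehat v$ when

$$
\widehat\mu-\langle b,\widehat v\rangle\le\varepsilon_0/6.\tag{4}
$$

**Lemma 1 (The check).** With $d(k/\varepsilon_0)^{O(1)}/p$ samples, the following holds with probability at least $1-p$. An accepted vector is within $\varepsilon_0$ of a regressor. If $\|u-u_j\|\le\Delta/4$, the check accepts a vector within $\varepsilon_0$ of $w_j$.

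## 5 What the held regressors cannot explain

It remains to find directions worth checking. A missing regressor may win far less often than those already found. Their contribution depends on the unknown joint noise law, so we cannot simulate it and subtract it. We instead construct a list of tests whose span can cancel it.

**Fix the scales.** Put

$$
\gamma=\frac\Delta{16},\quad \alpha=\frac{\Delta^2}{128},\quad q=\Big\lceil\frac{320}{\gamma^2}\Big\rceil,\quad \kappa=\frac1{3\sqrt q},\quad \rho=1-\kappa^2 .
$$

For an integer $r\ge1$, define

$$
\lambda=\Big\lceil\gamma^{-1}\sqrt{6r\log(4/\Delta)}\Big\rceil,\qquad D=99q\lambda^2,\qquad m=18\lambda\{k(D+1)\}^q .
$$

Fix the least $r$ satisfying

$$
\log(32k^2r^2m)\le\alpha r.\tag{5}
$$

The left side is $O(\log k+\log r)$. Hence $r$, $\lambda^2$ and $D$ are $O(\log k)$. For target accuracy $\varepsilon$, set $\varepsilon_0=\min\{\varepsilon,e^{-10\lambda^2}\}$.

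**Let the held model choose the tests.** Suppose the learner holds vectors $\widehat w_i$ for $i\in A$. For each sample, draw a fresh $x'\sim N(0,I_d)$ and form

$$
\widetilde x=\rho x+\sqrt{1-\rho^2}\,x',\qquad
M=\max\Big\{-\lambda,\ \max_{i\in A}\langle\widehat w_i,\widetilde x\rangle\Big\},\qquad
\ell=\lceil M+\gamma\lambda\rceil .
$$

The *level* $\ell$ lies a fixed margin above the held model's greedy prediction. For each integer $h\in[-\lambda,8\lambda)$, the list $\mathcal F$ contains:

1. $\mathbf 1\{\ell=h\}\cos(\omega_\nu z)$ and $\mathbf 1\{\ell=h\}\sin(\omega_\nu z)$, where $\omega_\nu=\pi\nu/(16\lambda)$ and $\nu=0,\dots,D$.
2. $\mathbf 1\{\ell=h\}\,p(\widetilde x)$, for each $S\subseteq A$ with $1\le|S|<q$. Here $p$ runs over an orthonormal Hermite basis of the polynomials of degree at most $D$ on $\mathrm{span}\{\widehat w_i:i\in S\}$.

The list has at most $m$ entries. The Hermite tensor of order $n$ is $H_n(y)=\mathbb E_{y'}(y+\mathrm iy')^{\otimes n}$, with $y'\sim N(0,I_d)$. For a random variable $f$, write

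$$
T_n(f)=(\rho\lambda)^{-n}\,\mathbb E[fH_n(\widetilde x)].
$$

**Theorem 2 (A held model exposes the missing regressors).** Let $A\subsetneq\{1,\dots,k\}$, and suppose $\|\widehat w_i-w_i\|\le\varepsilon_0$ for $i\in A$. There are weights $c_j\ge1$ and coefficients $|\theta_f|\le e^{201q^2\lambda^2}$ such that, for $1\le n\le2r$,

$$
\Big\|\sum_{f\in\mathcal F}\theta_fT_n(f)-\sum_{j\notin A}c_jw_j^{\otimes n}\Big\|\le\frac{(\Delta/2)^{2r}}{8r}\,c_*,\qquad c_*=\max_{j\notin A}c_j .
$$

The sinusoids remove most of the common shock and form an exponential weight on outcomes above the level. Under that weight, each missing regressor contributes nearly a rank-one tensor. It is very unlikely that $q$ held outcomes pass the level together. Inclusion–exclusion therefore reduces their contribution to functions of fewer than $q$ known directions, and the polynomial tests cancel those functions (Appendix B). The learner never computes the coefficients $\theta_f$.

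## 6 The learning rule and its guarantee

**Algorithm 1. Propose, check, and hold**

**Input:** $k,\Delta,\varepsilon$. Start with no held vectors. Use fresh samples for every estimate.

1. Build $\mathcal F$ from the held vectors.
2. Compute a list of unit vectors as in Section 7.
3. Apply check (4) to each. Hold an accepted vector if it is farther than $\Delta/2$ from all vectors already held.
4. Repeat, stopping as soon as $k$ vectors are held or $k$ stages have finished.

**Theorem 3 (Polynomial-time recovery).** Assume (1)–(3), and let $\varepsilon\in(0,1)$. Algorithm 1 uses $d^2(k/\varepsilon)^{O(1)}$ samples and $d^4(k/\varepsilon)^{O(1)}$ time. With probability at least $0.9$, it returns $k$ vectors that, after relabeling, satisfy $\|\widehat w_j-w_j\|\le\varepsilon$ for every $j$. Repetition raises the probability to $1-\delta$ with $O(\log(2/\delta))$ runs.

The exponent cannot be an absolute constant on this class.

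**Proposition 1 (A separation floor).** Fix $\Delta$ and $\varepsilon\le\sqrt\Delta/2$. For all sufficiently large $k$ and $d=k$, every estimator with the accuracy guarantee of Theorem 3 needs at least $k^{1/(2\Delta)}/4$ samples, even without noise.

## 7 Computing a proposal

A tensor of order $2r$ has $d^{2r}$ entries. We add one tensor factor at a time and discard the directions on which all tests are small.

**Retain what any combination of tests could reveal.** Set $U_0=\mathbb R$ and

$$
\tau_s=\frac{(\Delta/2)^{2r}}{4kr}\quad(s<r),\qquad \tau_r=\frac1{4kr}.
$$

For $s=1,\dots,r$, let $E_s=U_{s-1}\otimes\mathbb R^d$. View $T_{2s}(f)$ as a symmetric matrix on $(\mathbb R^d)^{\otimes s}$, and let $B_f$ be its compression to $E_s$. For every $f\in\mathcal F$, compute a symmetric estimate with

$$
\|\widehat B_f-B_f\|\le\frac{(\Delta/2)^{2r}}{8rm}\,e^{-201q^2\lambda^2}.\tag{6}
$$

Take a Frobenius-orthonormal basis $C_1,C_2,\dots$ of the span of these estimates. Let $U_s\subseteq E_s$ be spanned by the eigenvectors of $N_s=\sum_aC_a^2$ with eigenvalue above $\tau_s^2$. Since $\operatorname{tr}N_s\le m$, we always have $\dim U_s\le m/\tau_s^2=k^{O(1)}$.

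**Lemma 2 (A missing regressor survives).** This construction can be run with $d^2k^{O(1)}$ samples in time $d^4k^{O(1)}$. Under the hypotheses of Theorem 2, with probability at least $1-1/(40k)$, the orthogonal projection $\Pi$ onto $U_r$ satisfies $\|\Pi u_j^{\otimes r}\|^2\ge1/2$ for some $j\notin A$.

**Read off a direction.** Draw a standard Gaussian tensor $X$ in $U_r$, independent $y_1,\dots,y_r\sim N(0,I_d)$, and a uniform $s\in\{0,\dots,r-1\}$. Contract every position except one:

$$
v=X(y_1,\dots,y_s,\ \cdot\ ,y_{s+2},\dots,y_r)\in\mathbb R^d .
$$

If $v\ne0$, propose both $\pm v/\|v\|$.

**Lemma 3 (Random contraction).** Let $u$ be a unit vector with $\|\Pi u^{\otimes r}\|^2\ge1/2$. One of the two proposals is within $\Delta/4$ of $u$ with probability at least $p_0=81^{-r}e^{-r/\alpha}/(16r)$.

The list in Step 2 consists of the proposals from $\lceil\log(40k)/p_0\rceil=k^{O(1)}$ independent draws. It may contain many false directions, which the check makes harmless.

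## 8 Conclusion

Separated regressors can be learned from their unlabeled maximum in polynomial time. Holding the verified regressors confines the effect of their unknown noise to a small space, which makes a missing regressor visible.

Two limits remain. Our sample bound is quadratic in $d$, whereas that of Gaitonde and Mossel is nearly linear. Conditions (2) and (3) also exclude some dependent laws with sub-Gaussian marginals, and we do not know whether polynomial time is possible for all such laws. We have not optimized the exponents.

## A Proof guide and the check

This appendix verifies the noise examples and proves Theorem 1, Lemma 1 and Proposition 1. Appendix B proves Theorem 2. Appendix C proves the two proposal lemmas and Theorem 3.

**Standard Gaussian facts.** We use the following facts (Janson, 1997). Let $\Theta$ be a real tensor of order $n$ and norm one, and let $y,y'$ be independent standard Gaussian vectors.

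- **(G1)** $\|\langle\Theta,H_n(y)\rangle\|_{L^2}\le\sqrt{n!}$ and $\|\langle\Theta,(y+\mathrm iy')^{\otimes n}\rangle\|_{L^2}\le\sqrt{2^nn!}$. Also $\mathbb EH_n(b+y)=b^{\otimes n}$. Expanding $(b+y+\mathrm iy')^{\otimes n}$ over the positions occupied by $b$ gives $\|\langle\Theta,H_n(b+y)\rangle\|_{L^2}\le(\|b\|+\sqrt n)^n$.
- **(G2)** A polynomial $p$ of degree at most $n$ in jointly Gaussian variables has $\|p\|_{L^4}\le3^{n/2}\|p\|_{L^2}$.
- **(G3)** If $p$ is a Hermite polynomial of degree $n$, then $\mathbb E[p(x)\mid\widetilde x]=\rho^np(\widetilde x)$.

We also use that $t\mapsto\mathbb Ee^{tV}$ is nondecreasing on $[0,\infty)$ when $V$ is centered.

**The noise examples.** Condition (2) is immediate in all four cases. For independent coordinates, the left side of (3) equals $\mathbb Ee^{(t-a)\eta_j}\,\mathbb Ee^{a\eta_l}\le e^{a^2/2}\mathbb Ee^{t\eta_j}$. For equal marginals, Hölder's inequality bounds it by $\mathbb Ee^{t\eta_j}$. For the Gaussian law, its ratio to $\mathbb Ee^{t\eta_j}$ is
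$$
\exp\{ta(\Sigma_{jl}-\Sigma_{jj})+a^2\operatorname{Var}(\eta_l-\eta_j)/2\}\le e^{a^2}.
$$
For bounded noise, use $\eta_l-\eta_j\le2$.

**Proof of Theorem 1.** Put $a_l=\mathbb E_b[\max_iY_i-Y_l]=\mu(b)-\langle b,w_l\rangle$.

(a) Given $\eta$, the difference $Y_j-Y_l$ is Gaussian with standard deviation $\|w_j-w_l\|$. Hence
$$
a_j+a_l\ge\mathbb E_b|Y_j-Y_l|\ge\sqrt{2/\pi}\,\|w_j-w_l\|.
$$
Choose $j$ to minimize $a_j$. Then $\|w_l-w_j\|\le\sqrt{2\pi}\,a_l$ for every $l$. Average these inequalities with the convex weights of $v$.

(b) For $l\ne j$ we have $\langle b,w_j-w_l\rangle\ge R\Delta/2$. With $t=R\Delta/24\ge1$, condition (2) gives
$$
\mathbb E_be^{t(Y_l-Y_j)}\le e^{-tR\Delta/2+2t+3t^2}\le e^{-tR\Delta/4+3t^2}=e^{-R^2\Delta^2/192}.
$$
Both $\mathbf 1\{y\ge0\}$ and $y_+$ are at most $e^{ty}$. Summing over $l$ gives $\mathbb P_b(J\ne j)\le p_R$ and $a_j\le p_R$. Thus $\|\Gamma(b)-w_j\|\le2p_R$, and
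$$
\mu(b)-\langle b,\Gamma(b)\rangle=a_j+\langle b,w_j-\Gamma(b)\rangle\le(1+2R)p_R .\qquad\square
$$

**Proof of Lemma 1.** For fixed noise, $z$ is Lipschitz in $x$ with gradient $w_J$ almost everywhere. Put $L_b=e^{\langle b,x\rangle-\|b\|^2/2}$. A change of measure and Gaussian integration by parts give
$$
\mu(b)=\mathbb E[L_bz],\qquad\Gamma(b)=\mathbb E[L_bz(x-b)].
$$
Since $\mathbb E[L_b^2F]=e^{R^2}\mathbb E_{2b}F$, both integrands have second moment $O(dkR^4e^{R^2})$. We have $R^2=O(\log(k/\varepsilon_0))$. By Chebyshev's inequality, sample means reach the required accuracies with the stated sample size.

On that event, the left side of (4) is within $\varepsilon_0/12$ of the true discrepancy. If the check accepts, Theorem 1(a) with $v=\Gamma(b)$ puts $\widehat v$ within $\sqrt{2\pi}\,\varepsilon_0/4+\varepsilon_0/24<\varepsilon_0$ of a regressor. If $\|u-u_j\|\le\Delta/4$, Theorem 1(b) bounds the true discrepancy by $\varepsilon_0/12$. The check then accepts, and $\|\widehat v-w_j\|\le2p_R+\varepsilon_0/24<\varepsilon_0$. $\square$

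**Proof of Proposition 1.** Take $w_j=e_j$ for $j<k$ and $w_k=\pm\sqrt\Delta\,e_k$. Both models satisfy (1), and no output is $\varepsilon$-accurate for both. They produce the same $z$ unless $\sqrt\Delta|x_k|>\max_{j<k}x_j$. For large $k$, this event has probability at most
$$
\mathbb P\{x_1\le\sqrt{\log k}\}^{k-1}+2k^{-1/(2\Delta)}\le3k^{-1/(2\Delta)}.
$$
Success with probability $0.9$ in both models requires total variation at least $0.8$ between the laws of the $n$ samples. Thus $3nk^{-1/(2\Delta)}\ge0.8$. $\square$

## B Proof that the missing regressors are exposed

The definitions and (5) imply

$$
\gamma\lambda\ge2,\quad \lambda^2\ge q\log k,\quad(\rho\lambda)^2\ge12r,\quad r\ge\log(64k^2r),\quad \max\{\varepsilon_0,1-\rho\}\le\Delta/10.\tag{7}
$$

By (G1), for $n\le2r$,

$$
\|T_n(F)\|\le\|\mathbb E[F\mid\widetilde x]\|_{L^2}.\tag{8}
$$

Introduce an independent $G\sim N(0,1)$, used only in the analysis. Define
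$$
Z_j=Y_j+\kappa G,\qquad Z=\max_jZ_j,\qquad Z_A=\max_{i\in A}Z_i,\qquad c_j=\mathbb Ee^{\lambda Z_j}\ge1,
$$
$$
\Psi_h(t)=\big(e^{\lambda\min\{t,8\lambda\}}-e^{\lambda h}\big)_+ .
$$
The function $\Psi_h$ is nondecreasing and $\lambda e^{8\lambda^2}$-Lipschitz. It lies between zero and $\min\{e^{\lambda t},e^{8\lambda^2}\}$, and it vanishes when $h\ge8\lambda$. If $A$ is empty, set $Z_A=-\infty$, so that $\Psi_h(Z_A)=0$. Condition (2) gives

$$
\mathbb Ee^{\pm2\lambda Z_j}\le e^{7\lambda^2}.\tag{9}
$$

We approximate $\Psi_\ell(Z)$ by sinusoids and $\Psi_\ell(Z_A)$ by polynomials. We then compute the moments of their difference.

### B.1 Sinusoids recover the excess over the level

Let $\Psi_h^{\rm per}$ have period $32\lambda$ and agree with $\Psi_h$ on $[-16\lambda,16\lambda)$. By (9), $\mathbb P\{|Z|\ge16\lambda\}\le2ke^{-25\lambda^2}$. Replacing $\Psi_\ell(Z)$ by $\Psi_\ell^{\rm per}(Z)$ therefore costs at most $e^{-\lambda^2}$ in $L^2$.

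The Fourier coefficients $a_{h,\nu}$ of $\Psi_h^{\rm per}$ have modulus at most $e^{8\lambda^2}$, and
$$
\mathbb E\,\Psi_h^{\rm per}(t+\kappa G)=\sum_{\nu\in\mathbb Z}a_{h,\nu}e^{-\kappa^2\omega_\nu^2/2}e^{\mathrm i\omega_\nu t}.
$$
For $|\nu|>D=11\lambda^2/\kappa^2$, we have $\kappa^2\omega_\nu^2/2\ge|\nu|/5$. Dropping these terms costs at most $10e^{8\lambda^2-D/5}\le e^{-\lambda^2}$, uniformly in $t$ and $h$. Put
$$
F_1=\sum_{-\lambda\le h<8\lambda}\mathbf 1\{\ell=h\}\sum_{|\nu|\le D}a_{h,\nu}e^{(\sigma^2-\kappa^2)\omega_\nu^2/2}e^{\mathrm i\omega_\nu z}.
$$
Averaging $F_1$ over $\zeta$ gives the truncated series at $h=\ell$ and $t=\max_jY_j$. Consequently,

$$
\|\mathbb E[F_1-\Psi_\ell(Z)\mid\widetilde x]\|_{L^2}\le2e^{-\lambda^2}.\tag{10}
$$

The variable $F_1$ is a real combination of the sinusoidal tests. Since $\omega_D\le20q\lambda$, its coefficients are at most $2e^{8\lambda^2+200q^2\lambda^2}\le e^{201q^2\lambda^2}$ in absolute value.

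### B.2 Few held outcomes pass the level together

For $i\in A$, let $\widehat Z_i=\langle\widehat w_i,x\rangle+\eta_i+\kappa G$ and $b_i=\Psi_\ell(\widehat Z_i)$. Replacing $\Psi_\ell(Z_A)$ by $\max_ib_i$ costs at most $\lambda e^{8\lambda^2}\sqrt k\,\varepsilon_0\le e^{-\lambda^2}$ in $L^2$.

Integrate the Bonferroni inequalities for the events $\{b_i>t\}$ over $t\ge0$. With $S$ ranging over subsets of $A$, this gives

$$
\Big|\max_{i\in A}b_i-\sum_{1\le|S|<q}(-1)^{|S|+1}\min_{i\in S}b_i\Big|\le\sum_{|S|=q}\min_{i\in S}b_i .\tag{11}
$$

A term on the right is nonzero only if $\widehat Z_i>\ell\ge\langle\widehat w_i,\widetilde x\rangle+\gamma\lambda$ for all $i\in S$. In that case,
$$
\sum_{i\in S}\eta_i+q\kappa G+\Big\langle\sum_{i\in S}\widehat w_i,\ x-\widetilde x\Big\rangle>q\gamma\lambda .
$$
The vector $x-\widetilde x$ has covariance $2\kappa^2I$, and $\|\widehat w_i\|\le2$. The last two terms thus form a centered Gaussian, independent of $\eta$, with variance at most $9q^2\kappa^2=q$. By (2), the left side has moment generating function at most $e^{qt+qt^2}$ for $t\ge0$. Taking $t=\gamma\lambda/4$ bounds the probability by $e^{-q\gamma^2\lambda^2/16}\le e^{-20\lambda^2}$. The right side of (11) therefore has $L^2$ norm at most $k^qe^{8\lambda^2-10\lambda^2}\le e^{-\lambda^2}$.

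For $1\le|S|<q$, consider
$$
\varphi_{h,S}(x)=\mathbb E\big[\Psi_h\big(\min\nolimits_{i\in S}\widehat Z_i\big)\,\big|\,x\big].
$$
This function is bounded by $e^{8\lambda^2}$ and depends only on the projection of $x$ onto $\mathrm{span}\{\widehat w_i:i\in S\}$. Moreover,
$$
\mathbb E\big[\min\nolimits_{i\in S}b_i\,\big|\,\widetilde x\big]=\sum_{-\lambda\le h<8\lambda}\mathbf 1\{\ell=h\}\,\mathbb E[\varphi_{h,S}(x)\mid\widetilde x].
$$
By (G3), truncating the last conditional expectation at Hermite degree $D$ costs at most $\rho^De^{8\lambda^2}\le e^{-3\lambda^2}$ in $L^2$. The retained coefficients are at most $e^{8\lambda^2}$ in absolute value. There are at most $9\lambda k^q\le e^{2\lambda^2}$ pairs $(h,S)$.

Adding the three errors gives a combination $F_2$ of the polynomial tests with

$$
\|\mathbb E[F_2-\Psi_\ell(Z_A)\mid\widetilde x]\|_{L^2}\le3e^{-\lambda^2}.\tag{12}
$$

### B.3 A missing regressor wins under its own weight

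Fix $j\notin A$, and let $\mathbb Q_j$ have density $e^{\lambda Z_j}/c_j$. Under $\mathbb Q_j$, the variables $x,x',\eta,G$ remain independent.Mpreover, $x\sim N(\lambda w_j,I)$ and $\widetilde x\sim N(\rho\lambda w_j,I)$. By (G1),

$$
T_n(e^{\lambda Z_j})=c_jw_j^{\otimes n}.\tag{13}
$$

Let $\mathcal G_j$ be the event that $\ell+\gamma\lambda\le Z_j\le8\lambda$ and $Z_j\ge Z_l+\gamma\lambda$ for all $l\ne j$. We claim

$$
\mathbb Q_j(\mathcal G_j^c)\le2ke^{-\gamma^2\lambda^2}.\tag{14}
$$

Each variable $V$ in the following list satisfies
$$
\mathbb E_{\mathbb Q_j}e^{aV}\le e^{-a\lambda\Delta/2+2a+3a^2}\qquad(0\le a\le\lambda).
$$

- **$V=Z_l-Z_j$, for $l\ne j$.** The covariate part is Gaussian with mean at most $-\lambda\Delta$ and variance at most $4$. Apply (3) to the noise part.
- **$V=\langle\widehat w_i,\widetilde x\rangle-Z_j$, for $i\in A$.** The part $\langle\widehat w_i,\widetilde x\rangle-\langle w_j,x\rangle$ is Gaussian. Its mean is at most $\lambda(-\Delta+\varepsilon_0+1-\rho)\le-\lambda\Delta/2$, and its variance is at most $(2+\varepsilon_0)^2\le6$. The remaining factor is $\mathbb Ee^{(\lambda-a)(\eta_j+\kappa G)}/\mathbb Ee^{\lambda(\eta_j+\kappa G)}\le1$.
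- **$V=-\lambda-Z_j$.** The expectation equals $e^{-a\lambda}\mathbb Ee^{(\lambda-a)Z_j}/c_j\le e^{-a\lambda}$.

Take $a=\gamma\lambda$ and use $\Delta=16\gamma$ and $\gamma\lambda\ge2$. This gives $\mathbb Q_j\{V>-3\gamma\lambda\}\le e^{-\gamma^2\lambda^2}$ for each of these at most $2k-1$ variables. By (9), $\mathbb Q_j\{Z_j>8\lambda\}\le e^{-\lambda^2}$. Outside all these events, $\mathcal G_j$ holds because $\ell\le M+\gamma\lambda+1$. This proves (14).

Now define the remainder
$$
\mathcal R=\sum_{j\notin A}e^{\lambda Z_j}-\{\Psi_\ell(Z)-\Psi_\ell(Z_A)\}.
$$
The expression in braces lies between zero and the sum. The events $\mathcal G_j$ are disjoint. On $\mathcal G_j$, the expression in braces equals
$$
e^{\lambda Z_j}-e^{\lambda\max\{\ell,Z_A\}}\ge(1-e^{-\gamma\lambda^2})e^{\lambda Z_j}.
$$
Hence
$$
0\le\mathcal R\le\sum_{j\notin A}e^{\lambda Z_j}\big(\mathbf 1_{\mathcal G_j^c}+e^{-\gamma\lambda^2}\big).
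$$
Pair $T_n(\mathcal R)$ with a unit tensor and apply Cauchy–Schwarz under each $\mathbb Q_j$. Using (G1), (14) and $\sqrt n\le\rho\lambda$, we obtain
$$
\|T_n(\mathcal R)\|\le kc_*\big(\sqrt{2k}\,e^{-\gamma^2\lambda^2/2}+e^{-\gamma\lambda^2}\big)2^n\le3k^24^re^{-\gamma^2\lambda^2/2}c_* .
$$

**Proof of Theorem 2.** Take the coefficients of $F_1-F_2$. Equations (8), (10), (12), (13) and the last display bound the error by $8k^24^re^{-\gamma^2\lambda^2/2}c_*$. By the definition of $\lambda$ and (7),
$$
\gamma^2\lambda^2/2\ge3r\log(4/\Delta)\ge\log(64k^2r)+2r\log(4/\Delta).
$$
The error is therefore at most $(\Delta/2)^{2r}c_*/(8r)$. $\square$

## C Proofs for proposals and recovery

### C.1 Retaining a missing regressor

**Proof of Lemma 2.** Store each $U_s$ as a matrix $Q_s$ whose orthonormal columns are written in the coordinates of $U_{s-1}\otimes\mathbb R^d$. The coordinates of the projection of $y_1\otimes\dots\otimes y_s$ onto $U_s$ then follow the recursion

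$$
\xi_0=1,\qquad\xi_s=Q_s^\top(\xi_{s-1}\otimes y_s).\tag{15}
$$

For each sample, draw $y'\sim N(0,I_d)$. Use (15) to compute the coordinate vector $\xi$ of the projection of $(\widetilde x+\mathrm iy')^{\otimes s}$ onto $E_s$. Then
$$
(\rho\lambda)^{-2s}f\operatorname{Re}(\xi\xi^\top)
$$
is a symmetric unbiased estimator of $B_f$.

By (G2), $\|f\|_{L^4}^2\le3^D$. With $n=2s$, facts (G1) and (G2) and Cauchy–Schwarz bound the second moment of each entry by $3^D(6n)^n(\rho\lambda)^{-2n}\le3^D$. A mean of $N$ samples thus has expected squared error at most $(\dim E_s)^23^D/N$.

We have $\dim E_s\le dk^{O(1)}$, and the tolerance in (6) is $k^{-O(1)}$. By Markov's inequality and a union bound, $N=d^2k^{O(1)}$ makes all of the at most $rm$ estimates satisfy (6) with probability at least $1-1/(40k)$. Each sample costs $d^2k^{O(1)}$ time, and the matrix computations cost $d^3k^{O(1)}$.

Assume now that (6) holds throughout. Put $\beta=(\Delta/2)^{2r}$, and choose $j\notin A$ to maximize $c_j\|w_j\|^{2r}$. Define
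$$
a_s=c_j\|w_j\|^{2s},\qquad S_s=\sum_{l\notin A}c_l\,w_l^{\otimes s}(w_l^{\otimes s})^\top .
$$
Then $a_s\ge a_r\ge\beta c_*$, $\|S_s\|\le kc_*$, and $\|S_r\|\le ka_r$. In particular, $\tau_s\|S_s\|\le a_s/(4r)$ for every $s\le r$.

Let $\overline S_s$ be the compression of $S_s$ to $E_s$. Let $P=\sum_ab_aC_a$ be its orthogonal projection onto the span of the estimates. Theorem 2, (6) and $c_*\ge1$ give
$$
\|\overline S_s-P\|\le\frac{\beta c_*}{4r}\le\frac{a_s}{4r},\qquad\sum_ab_a^2\le\|S_s\|^2 .
$$
If $y\in E_s$ is a unit vector orthogonal to $U_s$, Cauchy–Schwarz gives
$$
\|Py\|\le\|S_s\|(y^\top N_sy)^{1/2}\le\tau_s\|S_s\|.
$$
All terms of $S_s$ are positive semidefinite, so
$$
a_s\langle y,u_j^{\otimes s}\rangle^2\le y^\top\overline S_sy\le\frac{a_s}{2r}.
$$
The projection of $u_j^{\otimes s}$ onto $E_s$ has the same norm as the projection of $u_j^{\otimes(s-1)}$ onto $U_{s-1}$. By the last display, passing from $E_s$ to $U_s$ reduces its squared norm by at most $1/(2r)$. After $r$ steps, at least $1/2$ remains. $\square$

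### C.2 Extracting its direction

**Proof of Lemma 3.** Put $W=uu^\top+\alpha I_d$ and
$$
\Phi_s=\operatorname{tr}\big[\Pi\,(W^{\otimes s}\otimes I_d^{\otimes(r-s)})\big]>0,\qquad 0\le s\le r .
$$
We have $\Phi_0=\dim U_r\le16k^2r^2m$ and $\Phi_r\ge\|\Pi u^{\otimes r}\|^2\ge1/2$. By (5), $\Phi_r/\Phi_0\ge e^{-\alpha r}$. Some $s<r$ therefore has $\Phi_{s+1}\ge(1-\alpha)\Phi_s$. Condition on drawing this $s$.

Let $\mathbb Q$ be the law under which $y_1,\dots,y_s$ have mean $u/\sqrt\alpha$, with everything else unchanged. Each shifted vector has second-moment matrix $W/\alpha$, and $X$ has covariance $\Pi$. Thus
$$
\alpha^s\,\mathbb E_{\mathbb Q}\|v\|^2=\Phi_s,\qquad
\alpha^s\,\mathbb E_{\mathbb Q}\langle v,u\rangle^2=\Phi_{s+1}-\alpha\Phi_s\ge(1-2\alpha)\Phi_s .
$$
Define $V=\langle v,u\rangle^2-(1-4\alpha)\|v\|^2$. Since $V\le4\alpha\|v\|^2$,
$$
2\alpha\,\mathbb E_{\mathbb Q}\|v\|^2\le\mathbb E_{\mathbb Q}V\le4\alpha\,(\mathbb E_{\mathbb Q}\|v\|^4)^{1/2}\,\mathbb Q\{V>0\}^{1/2}.
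$$
Each coordinate of $v$ is a polynomial of degree at most $r$ in Gaussian variables. The triangle inequality and (G2) give $(\mathbb E_{\mathbb Q}\|v\|^4)^{1/2}\le3^r\mathbb E_{\mathbb Q}\|v\|^2$. Hence $\mathbb Q\{V>0\}\ge9^{-r}/4$.

The density of $\mathbb Q$ has second moment $e^{s/\alpha}$ under the unshifted law $\mathbb P$. By Cauchy–Schwarz,
$$
\mathbb P\{V>0\}\ge81^{-r}e^{-r/\alpha}/16 .
$$
When $V>0$, one choice of sign satisfies $\|\pm v/\|v\|-u\|^2\le8\alpha=\Delta^2/16$. The required $s$ is drawn with probability $1/r$. $\square$

Each coordinate of $v$ is computed by one use of (15), so a proposal costs $d^2k^{O(1)}$ time.

### C.3 Completing the stages

**Proof of Theorem 3.** We maintain that the held vectors are $\varepsilon_0$-approximations of distinct regressors. This holds initially. Condition on the past at the start of a stage with fewer than $k$ held vectors.

By Lemmas 2 and 3, with probability at least $1-1/(20k)$, the list contains a vector within $\Delta/4$ of $u_j$ for a missing index $j$. Divide a further failure probability $1/(20k)$ equally among the $k^{O(1)}$ checks. By Lemma 1, every accepted vector then approximates a regressor, and one approximates $w_j$.

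Two approximations of the same regressor differ by at most $2\varepsilon_0\le\Delta/5$. Approximations of different regressors differ by at least $4\Delta/5$. Step 3 therefore preserves the invariant and adds at least one vector. A union bound over at most $k$ stages gives success probability at least $0.9$. Since $1/\varepsilon_0\le k^{O(1)}/\varepsilon$, the costs in Lemmas 1 and 2 and the cost of the proposals give the stated bounds.

To amplify the probability, perform $O(\log(2/\delta))$ independent runs with accuracy $\varepsilon/3$. A strict majority succeed with probability at least $1-\delta$. Return an output that can be matched within $2\varepsilon/3$ to a strict majority of the outputs. On this event such an output exists and is close to a successful one, so its error is at most $\varepsilon$. $\square$

## References

B. Barak, J. Kelner and D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*, 2015.

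A. P. Basu and J. K. Ghosh. Identifiability of the multinormal and other distributions under competing risks model. *Journal of Multivariate Analysis*, 8, 1978.

Y. Cherapanamjeri, C. Daskalakis, A. Ilyas and M. Zampetakis. What makes a good fisherman? Linear regression under self-selection bias. *STOC*, 2023. arXiv:2205.03246.

I. Diakonikolas and D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv preprint, 2024.

J. Gaitonde and E. Mossel. Sample-efficient linear regression with self-selection bias. arXiv preprint, 2024.

A. Ghosh, A. Pananjady, A. Guntuboyina and K. Ramchandran. Max-affine regression: Parameter estimation for Gaussian designs. *IEEE Transactions on Information Theory*, 68, 2022.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

P. Jayraj, P. Goyal and N. Goyal. Learning unknown oscillators from bandit feedback. arXiv:2611.27492, 2026.

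A. Kalavasis, A. Mehrotra and F. Zhou. Can SGD select good fishermen? Local convergence under self-selection biases and beyond. arXiv preprint, 2025.

A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

A. D. Roy. Some thoughts on the distribution of earnings. *Oxford Economic Papers*, 3, 1951.
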